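# Asymptotically Minmax Treatment Rules When the Efficiency Bound Is Unattainable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study treatment assignment from an i.i.d. sample when the welfare contrast is a smooth integral functional of the conditional moments of a bounded vector. The average treatment effect under unconfoundedness is an example. The nuisance functions of the $d$ covariates, including their density, have a common known smoothness $\alpha>0$ and lie in a known wavelet Hölder ball. Risk is maximized over small uniform neighborhoods of a nondegenerate interior distribution. For every $\alpha$, the minmax risk for bounded Lipschitz losses and compact action spaces is asymptotically that of an explicit Gaussian experiment. For one contrast with nonzero curvature, we obtain the asymptotic minmax regret with its exact constant, and a feasible rule attaining it. This covers $\alpha\le d/4$, where the Hirano–Porter bound is unattainable on these neighborhoods. For such a contrast, a single statistic yields minmax cutoff rules for both regret and squared regret if and only if $\alpha>d/4$.

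## 1 Introduction

The decision to adopt a program often rests on observational data, in which the effect of the program is identified only after adjusting for covariates. Manski (2004) proposed judging treatment rules by their maximum welfare regret. Hirano and Porter (2009), hereafter HP, solved this problem for large samples from regular models.¹ They pass to a Gaussian shift experiment and find that one should treat when an efficient estimator of the welfare contrast is positive. The maximum regret is about $0.17\sigma/\sqrt n$, where $\sigma^2$ is the efficiency bound. The same statistic serves for other losses, so in their setting treatment choice reduces to efficient estimation.

HP's semiparametric theorem assumes that an efficient statistic exists. This is a real restriction (Ritov and Bickel 1990). With $d$ covariates and nuisance functions of smoothness $\alpha<d/4$, the average treatment effect cannot be estimated uniformly at the $\sqrt n$ rate (Robins et al. 2009). Twice differentiable functions of nine covariates already fall in this range. The planner must still decide. We ask what replaces HP's Gaussian experiment, what the optimal rule is, and whether treatment choice still reduces to estimation.

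We answer these questions for smooth integral functionals of the conditional moments of a bounded vector. All nuisance functions, including the covariate density, share a known smoothness $\alpha$ and lie in a known wavelet Hölder ball. Risk is local to a nondegenerate interior distribution. The neighborhoods are uniform ones, larger than HP's contiguous ones, because the difficulty lies in the number of directions in which the nuisance functions can move.

Theorem 1 shows that, for bounded Lipschitz losses, minmax risks are asymptotically those of a Gaussian experiment with two kinds of observation. One is an efficient estimator contaminated by an unknown second-order bias. The others measure the products of nuisance coefficients that cause the bias. This experiment is linear and has a convex parameter set. For one contrast with nonzero curvature, Theorem 2 gives the exact asymptotic minmax regret and a feasible rule attaining it. Theorem 3 shows that, for such a contrast, one statistic can serve planners with different losses precisely when $\alpha>d/4$.

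Optimal *rates* for such functionals come from Bickel and Ritov (1988), Birgé and Massart (1995), Kerkyacharian and Picard (1996), and Robins et al. (2008, 2009, 2017). Van der Vaart (2014) gives a review. Efficiency above the threshold is shown by Laurent (1996) and Liu et al. (2017). Our statistics are higher-order estimators of the kind these authors introduced. What is new is the Gaussian approximation and exact optimality among all rules, at and below the threshold.

We use three other earlier ideas. Donoho and Nussbaum (1990) treat squared coefficients as linear parameters to find the best quadratic estimator of a quadratic functional in white noise. Ermakov (1990) obtains sharp detection bounds from mixtures with asymptotically Gaussian log likelihood ratios. Yata (2021), building on the modulus of continuity of Donoho (1994), solves minmax regret problems in convex centrosymmetric Gaussian models with a linear contrast. Our Proposition 2 is a version of Yata's result, and Yata also observes that the regret-optimal statistic differs from the linear minmax estimator. Montiel Olea, Qiu, and Stoye (2026) extend HP in another direction, to partial identification.

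Section 2 describes the problem, and Section 3 gives the Gaussian approximation. Section 4 solves the Gaussian problem and transfers the solution to the data. Section 5 determines when one statistic suffices. Proofs are in the Appendix.

¹ We work from the preliminary version of HP, whose Section 5 treats semiparametric models.

## 2 Statistical Treatment Assignment Problem

### 2.1 Welfare Contrasts and Losses

We observe $n$ independent copies of $(X,W)\sim P$. The covariate $X\in[0,1]^d$ has a density $f$. The vector $W$ lies in a fixed bounded subset of $\mathbb R^q$, and its first coordinate is 1. Let
$$\Sigma_P(x)=f(x)E[WW'\mid X=x],\qquad p_P(x)=f(x)E[W\mid X=x],$$
so that $p_P$ is the first column of $\Sigma_P$. We suppose that $p_P$ is continuous, with values in an open set $\mathcal O$. The welfare contrasts and the nuisance functions are
$$g(P)=\int F(x,p_P(x))\,dx\in\mathbb R^k,\qquad \eta_P(x)=\chi(p_P(x))\in\mathbb R^q .$$
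Here $F$ and $\chi$ are known and infinitely differentiable, and $\chi$ is a diffeomorphism of $\mathcal O$ onto its image.

**Example 1.** Let $T$ be a binary treatment and $Y$ a bounded outcome, and take $W=(1,T,TY,(1-T)Y)'$. On $\mathcal O=\{0<p_2<p_1\}$ let
$$\chi(p)=\Big(p_1,\ \frac{p_2}{p_1},\ \frac{p_3}{p_2},\ \frac{p_4}{p_1-p_2}\Big).$$
Then $\eta=(f,e,\mu_1,\mu_0)$ consists of the covariate density, the propensity score and the two outcome regressions. Under unconfoundedness, $F=f(\mu_1-\mu_0)$ gives the average treatment effect. Smooth weights in $x$ give weighted effects.

When $k=1$, a treatment rule $\delta$ maps the sample to a probability of adopting the treatment. We consider the risks
$$R_m(\delta,P)=|g(P)|^m\,\big|1(g(P)>0)-E_P\delta\big|,\qquad 1\le m\le2 .$$
The case $m=1$ is welfare regret, which is HP's Loss C. The case $m=2$ is the expected squared regret of the chosen action.

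### 2.2 Unknown Nuisance Functions

Let $\{\psi_\lambda\}$ be a tensor-product, boundary-corrected orthonormal wavelet basis on $[0,1]^d$ of regularity greater than $\alpha+2$ (Cohen, Daubechies, and Vial 1993). We always write $j$ for the level of $\lambda$. At level $j$ there are $2^d-1$ wavelets for each dyadic cube of side $2^{-j}$, and $x_\lambda$ is the center of that cube. The coarsest level also contains the scaling functions. Write $u[\lambda]=\int u\psi_\lambda$, and let $\Pi_K$ be the projection on levels $j<K$.

Fix $\alpha>0$ and a compact convex set $B=-B\subset\mathbb R^q$ with nonempty interior. The model is the Hölder ball
$$\mathcal P=\{P:\ \theta_\lambda(P):=\eta_P[\lambda]\in a_j^{1/2}B\text{ for all }\lambda\},\qquad a_j=2^{-j(2\alpha+d)} .$$
We localize at a distribution $P_0\in\mathcal P$, with moments $\Sigma_0$ and $p_0$.

**Assumption 1.**

1. $g(P_0)=0$.
2. $\Sigma_0$ is continuous and positive definite, and $\Omega=\operatorname{Var}_{P_0}\{F_p(X,p_0(X))W\}$ is nonsingular.
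3. $\theta_\lambda(P_0)\in\rho_ja_j^{1/2}B$ for some $0\le\rho_j<1$ with $\rho_j\to0$.

The matrix $\Omega$ is the usual efficiency bound, and the third condition makes $P_0$ an interior point. Let
$$\mathcal P(\epsilon)=\{P\in\mathcal P:\|\Sigma_P-\Sigma_0\|_\infty\le\epsilon\}.$$
We write $P_n\to P_0$ when $P_n\in\mathcal P(\epsilon_n)$ for some $\epsilon_n\to0$. Finally, set
$$r_n=n^{-\min\{1/2,\ 4\alpha/(4\alpha+d)\}},\qquad J=\max\{j:a_j\ge1/(n^2r_n)\},\qquad N=2^{Jd}.$$

## 3 Limits of Experiments

### 3.1 The Gaussian Experiment

Let $Q(x)$ be the Jacobian of $\chi$ at $p_0(x)$. Define
$$\Lambda=Q\Sigma_0Q',\qquad I=\Lambda^{-1},\qquad H=(Q^{-1})'F_{pp}(\cdot,p_0)\,Q^{-1}.$$
Thus $I(x)$ is the information about $\eta(x)$, and $H(x)$ is the curvature of the contrast. A subscript $\lambda$ on these functions means evaluation at $x_\lambda$. If $k>1$, then $H$ is a list of $k$ matrices, $\operatorname{tr}(HS)\in\mathbb R^k$, and $c'H$ denotes a linear combination of them.

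Let $\mathcal C$ be the convex hull of $\{uu':u\in B\}$. The experiment $\mathcal G_n$ has parameters $\gamma\in\mathbb R^k$ and $S_\lambda\in a_j\mathcal C$, and independent observations
$$V_0=\gamma-\tfrac12\sum_\lambda\operatorname{tr}(H_\lambda S_\lambda)+n^{-1/2}\xi_0,\qquad V_\lambda=S_\lambda+n^{-1}\xi_\lambda .$$
Here $\xi_0\sim N(0,\Omega)$. Each $\xi_\lambda$ is a centered symmetric Gaussian matrix with $\operatorname{Var}\operatorname{tr}(M\xi_\lambda)=2\operatorname{tr}(M\Lambda_\lambda M\Lambda_\lambda)$ for symmetric $M$.

The parameter $\gamma$ stands for $g(P)$, and $S_\lambda$ stands for $\theta_\lambda\theta_\lambda'$. The convex hull appears because nature can randomize. If all the $S_\lambda$ were known, $\mathcal G_n$ would be HP's shift experiment.

### 3.2 Approximation of Decision Problems

We first construct sample counterparts of these observations. Let $J_1=\lceil c_1J\rceil$ and $J_2=\lceil3J/4\rceil$. Here $c_1\in(1/2,3/4)$ is so close to $1/2$ that $na_{J_1}$ grows as a positive power of $n$. This is possible because $na_J^{1/2}\asymp r_n^{-1/2}$.

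From a pilot sample of $\lceil n/\log n\rceil$ observations, let $\tilde\Sigma(x)$ be the average of $\Pi_{J_1}(x,X_i)W_iW_i'$, and let $\tilde p$ be its first column. Tildes denote quantities computed from $\tilde\Sigma$ in place of $\Sigma_0$. Let $\tilde F^{(r)}$ be the $r$th derivative of $F$ in $p$ at $(x,\tilde p(x))$.

For each remaining observation, let $\nu_i$ be the vector measure with mass $W_i$ at $X_i$, minus $\tilde p(x)dx$. Let $\mathbb U$ denote the average over distinct indices. Define
$$\begin{aligned}
\hat g_K={}&\int F(x,\tilde p)\,dx+\mathbb U\!\int\tilde F^{(1)}d\nu_1+\tfrac12\mathbb U\!\int\tilde F^{(2)}[\Pi_K\nu_1,\Pi_K\nu_2]\,dx\\
&+\tfrac16\mathbb U\!\int\tilde F^{(3)}[\Pi_{J_2}\nu_1,\Pi_{J_2}\nu_2,\Pi_{J_2}\nu_3]\,dx,\\
\hat V_\lambda={}&\tilde Q_\lambda\,\mathbb U\{\nu_1[\lambda]\nu_2[\lambda]'\}\,\tilde Q_\lambda' .
\end{aligned}$$
Any statistic that is undefined is set to zero.

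The next result says that $\hat g_K$ behaves like $V_0+\frac12\sum_{j<K}\operatorname{tr}(H_\lambda V_\lambda)$, and that sums of the $\hat V_\lambda$ behave like sums of the $V_\lambda$. We call a centered sequence *asymptotically normal* if, along any subsequence on which its variance converges, its law converges to the normal law with that variance.

**Proposition 1.** *Let Assumption 1 hold and let $P_n\to P_0$. There are pilot events $E_n$ of probability $1-o(1/n)$ such that, conditionally on any sequence of pilot samples in $E_n$, we have $\|\tilde\Sigma-\Sigma_0\|_\infty\to0$ and the following.*

*Let $c\in\mathbb R^k$ and $K=J+O(1)$. For $j\ge K$ let $M_\lambda$ be symmetric with $|M_\lambda|\le Ca_j/a_J$, and for $j<K$ put $M_\lambda=c'H_\lambda$. Then $U=c'\hat g_K+\frac12\sum_{j\ge K}\operatorname{tr}(M_\lambda\hat V_\lambda)$ satisfies*
$$EU=c'g(P_n)+\tfrac12\sum_{j\ge K}\theta_\lambda'(M_\lambda-c'H_\lambda)\theta_\lambda+o(r_n),$$
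$$\operatorname{Var}U=\frac{c'\Omega c}{n}+\frac1{2n^2}\sum_\lambda\operatorname{tr}(M_\lambda\Lambda_\lambda M_\lambda\Lambda_\lambda)+o(r_n^2),$$
*and $(U-EU)/r_n$ is asymptotically normal.*

**Proof:** see Appendix.

No other feature of the data can lower the minmax risk. In stating this we allow several losses at once, which is needed in Section 5.

**Theorem 1.** *Let Assumption 1 hold. Let $\mathcal A$ be a compact metric space, and let $L_i:\mathbb R^k\times\mathcal A\to\mathbb R$ be finitely many bounded continuous losses, Lipschitz in the first argument uniformly in the second. With infima over all randomized rules, let*
$$\mathcal R_n(\epsilon)=\inf_\delta\max_i\sup_{P\in\mathcal P(\epsilon)}E_PL_i\big(g(P)/r_n,\delta\big),\qquad \mathcal R_n^{G}=\inf_\delta\max_i\sup_{\gamma,S}EL_i(\gamma/r_n,\delta),$$
*the latter computed in $\mathcal G_n$. Then, for every $\alpha>0$,*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\big|\mathcal R_n(\epsilon)-\mathcal R^G_n\big|=0 .$$

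**Proof:** see Appendix.

The theorem covers choice among several treatments under truncated regret. After adding a point at infinity to the action space, it also covers estimation under truncated squared error. It concerns decisions about $g$, and does not assert equivalence of the full experiments.

## 4 Minmax Rules in the Gaussian Experiment, and Asymptotic Minmax Rules

From now on $k=1$, $\sigma^2=\Omega$, and $H$ is not identically zero. Let $\mathcal D=(\mathcal C-\mathcal C)/2$ and $\|D\|_\lambda^2=\operatorname{tr}(I_\lambda DI_\lambda D)$. Define
$$\omega_n(z)=\max\Big\{\frac{\sigma u}{\sqrt n}+\frac12\sum_\lambda\operatorname{tr}(H_\lambda D_\lambda):\ u^2+\frac{n^2}2\sum_\lambda\|D_\lambda\|_\lambda^2\le z^2,\ D_\lambda\in a_j\mathcal D\Big\},\tag{1}$$
$$R^*_{m,n}=\max_{z\ge0}\ \omega_n(z)^m\,\Phi(-z).$$

Program (1) can be solved one wavelet at a time. For $t>0$, let $u=t\sigma/\sqrt n$, and let $D_\lambda$ be the $\|\cdot\|_\lambda$-projection of $tn^{-2}\Lambda_\lambda H_\lambda\Lambda_\lambda$ on $a_j\mathcal D$. Let $\omega$ and $z^2$ be the resulting values of the objective and of the quadratic form in (1). Put
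$$s=z/t,\qquad b=\omega-sz,\qquad M_\lambda=n^2t^{-1}I_\lambda D_\lambda I_\lambda .$$
Let $c_\lambda$ be the midpoint of the range of $\frac12\operatorname{tr}((M_\lambda-H_\lambda)S)$ over $S\in a_j\mathcal C$. With $\phi$ the standard normal density, choose $t$ as the smallest root of
$$\omega/s=m\,\Phi(-z)/\phi(z).\tag{2}$$

**Proposition 2.** *Under these conditions and Assumption 1:*

*(a) The root exists. In $\mathcal G_n$ the minmax value of $R_m$ is $R^*_{m,n}=\omega^m\Phi(-z)$. It is attained by treating when*
$$\hat\gamma^G=V_0+\sum_\lambda\{\tfrac12\operatorname{tr}(M_\lambda V_\lambda)-c_\lambda\}>0 .$$
*This statistic has standard deviation $s$ and maximum absolute bias $b$.*

*(b) At the root, $z\asymp1$, $\omega\asymp s\asymp r_n$, and $tn^{-2}\asymp a_J$. Also $|M_\lambda|\le C\min(1,a_j/a_J)$, and there is a fixed $\ell_0$ such that $M_\lambda=H_\lambda$ for $j\le J-\ell_0$.*

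**Proof:** see Appendix.

To obtain a feasible rule, repeat the construction with $\tilde H$, $\tilde\Lambda$ and
$$\tilde\sigma^2=\int\tilde F^{(1)}\tilde\Sigma\tilde F^{(1)\prime}-\Big(\int\tilde F^{(1)}\tilde p\Big)^2 .$$
Let $\tilde K$ be the largest $K\le J$ such that $\tilde M_\lambda=\tilde H_\lambda$ for all $j<K$. Set
$$\hat\gamma_{m,n}=\hat g_{\tilde K}+\sum_{j\ge\tilde K}\{\tfrac12\operatorname{tr}(\tilde M_\lambda\hat V_\lambda)-\tilde c_\lambda\}.$$
This statistic uses $\alpha$ and $B$, but not $P_0$.

**Theorem 2.** *Let Assumption 1 hold, with $k=1$, $H\not\equiv0$ and $1\le m\le2$. For every $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_\delta\sup_{P\in\mathcal P(\epsilon)}R_m(\delta,P)/R^*_{m,n}\ge1 .$$
*The rule $\delta_n=1(\hat\gamma_{m,n}>0)$ attains the bound:*
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{P\in\mathcal P(\epsilon)}R_m(\delta_n,P)/R^*_{m,n}=1 .\tag{3}$$
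*For regret, with $c_{HP}=\max_zz\Phi(-z)\approx0.17$:*

1. *If $\alpha>d/4$, then $\sqrt nR^*_{1,n}\to c_{HP}\sigma$.*
2. *If $\alpha=d/4$, then $\sqrt nR^*_{1,n}$ is bounded and $\liminf\sqrt nR^*_{1,n}>c_{HP}\sigma$.*
3. *If $\alpha<d/4$, then $R^*_{1,n}\asymp n^{-4\alpha/(4\alpha+d)}$.*

**Proof:** see Appendix.

**Example 1, continued.** Let $e_1=e$, $e_0=1-e$ and $v_i(x)=\operatorname{Var}(Y\mid T=i,X=x)$. Differentiation gives
$$\Lambda=\operatorname{diag}\Big(f,\ \frac{e_1e_0}f,\ \frac{v_1}{fe_1},\ \frac{v_0}{fe_0}\Big).$$
The only nonzero entries of $H$ are $H_{e\mu_i}=H_{\mu_ie}=-f/e_i$.

Let $B$ be a box with half-widths $B_f,B_e,B_1,B_0$. Every matrix in $\mathcal D$ has $(e,\mu_i)$ entry at most $B_eB_i$ in absolute value. Conversely, any symmetric matrix that meets these bounds and is zero elsewhere lies in $\mathcal D$. It is half the difference of the second moments of $(0,\pm B_e,B_1\varepsilon_1,B_0\varepsilon_0)$, for suitably biased random signs $\varepsilon_i$.

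The projection therefore clips entries. The optimal weights $M_\lambda$ are the entries of $H_\lambda$ multiplied by
$$\min\Big\{1,\ \frac{n^2a_jB_eB_i}{t}\cdot\frac{fe_i}{(1-e_i)v_i}(x_\lambda)\Big\}.$$
The optimal correction for confounding is thus tapered across levels. It extends to finer levels where an arm is well represented and its outcomes are precise.

## 5 When One Statistic Suffices

In HP's setting, an analyst can report one number and let each planner apply a cutoff. We now determine when this remains possible. Call a sequence of rules *asymptotically minmax for $R_m$* if it satisfies (3).

**Theorem 3.** *Let Assumption 1 hold, with $k=1$, $H\not\equiv0$ and $1\le m<m'\le2$. The following are equivalent.*

1. *$\alpha>d/4$.*
2. *There are real statistics $U_n$ and constants $c_n,c_n'$ such that $1(U_n>c_n)$ is asymptotically minmax for $R_m$ and $1(U_n>c_n')$ is asymptotically minmax for $R_{m'}$.*

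*The statistics may be randomized and may depend on $P_0$.*

**Proof:** see Appendix.

The failure includes $\alpha=d/4$, where the rate is still $\sqrt n$.

## 6 Conclusion

HP's method is to solve a Gaussian decision problem and match its solution in the data. For smooth integral contrasts over wavelet Hölder balls, the method works at every smoothness, once products of nuisance coefficients are treated as parameters. Above $d/4$ it returns HP's answer. At and below $d/4$ it gives a larger attainable bound, and the optimal statistic depends on the loss. We have assumed a common known smoothness and a known ball. Unequal smoothness and adaptation to unknown smoothness are not covered.

## 7 Appendix: Proofs

Let $\|u\|_\alpha=\sup_\lambda a_j^{-1/2}|u[\lambda]|$. We use the following standard facts (Giné and Nickl 2016, Section 4.3; Runst and Sickel 1996).

- $\psi_\lambda$ is bounded by $C2^{jd/2}$ and supported within $C2^{-j}$ of $x_\lambda$. Above the coarsest level it is orthogonal to polynomials of degree at most $\alpha+1$.
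- $\Pi_K(x,y)$ is bounded by $C2^{Kd}$ and vanishes for $|x-y|>C2^{-K}$. For continuous $u$, $\Pi_Ku\to u$ uniformly. Also $\|u-\Pi_Ku\|_\infty\le C2^{-\alpha K}\|u\|_\alpha$.
- $\|\cdot\|_\alpha$ is equivalent to the Hölder–Zygmund norm, and $\|uv\|_\alpha\le C(\|u\|_\infty\|v\|_\alpha+\|u\|_\alpha\|v\|_\infty)$.

The definition of $J$ gives $a_J\asymp1/(n^2r_n)$, $na_J\to0$, and
$$Na_J=2^{-2\alpha J}\ \text{ and }\ \sqrt N/n\quad\text{are both}\quad\begin{cases}\asymp r_n&\text{if }\alpha\le d/4,\\ o(r_n)&\text{if }\alpha>d/4.\end{cases}\tag{4}$$
Upper bounds over shrinking neighborhoods are proved along arbitrary sequences $P_n\to P_0$, which suffices by a diagonal argument.

Part (a) of the first lemma is a form of the paralinearization of Bony (1981).

**Lemma 1.** *(a) Let $\Psi(x,u)$ be smooth. Let $u(\cdot)$ be bounded in $\|\cdot\|_\alpha$, with values in a fixed compact subset of the domain of $\Psi$. Then for some $\kappa>0$,*
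$$\big|\Psi(\cdot,u)[\lambda]-\Psi_u(x_\lambda,u(x_\lambda))\,u[\lambda]\big|\le C2^{-\kappa j}a_j^{1/2}.$$
*In particular, $\Psi(\cdot,u)$ is bounded in $\|\cdot\|_\alpha$.*

*(b) Let $u$ and the symmetric matrix function $A$ be bounded in $\|\cdot\|_\alpha$. Let $\|u\|_\infty\to0$ and $K=J+O(1)$. Then*
$$\int u'Au=\int(\Pi_Ku)'A\,\Pi_Ku+\sum_{j\ge K}u[\lambda]'A(x_\lambda)u[\lambda]+o(r_n).$$

*Proof.* (a) It suffices to consider large $j$. Choose a noninteger $\alpha'<\alpha$ with $\alpha'+\min(\alpha',1)>\alpha$. Let $\bar u$ be the Taylor polynomial of $u$ at $x_\lambda$ of degree $\lfloor\alpha'\rfloor$. On the support of $\psi_\lambda$ we have $|u-\bar u|\le C2^{-j\alpha'}$, and both functions are within $C2^{-j\min(\alpha',1)}$ of $u(x_\lambda)$. Hence
$$\Psi(x,u)=\Psi(x,\bar u)+\Psi_u(x_\lambda,u(x_\lambda))(u-\bar u)+O(2^{-j(\alpha'+\min(\alpha',1))}).$$
Integrate against $\psi_\lambda$, whose $L_1$ norm is $O(2^{-jd/2})$. We have $\bar u[\lambda]=0$. The function $\Psi(x,\bar u(x))$ has bounded derivatives near $x_\lambda$, so its coefficient is $O(2^{-j}a_j^{1/2})$.

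(b) The difference of the two integrals is $\sum_{j\ge K}u[\lambda]'(Aw)[\lambda]$, where $w=u+\Pi_Ku$. Apply (a) to the product map. For $j\ge K$,
$$(Aw)[\lambda]=A(x_\lambda)u[\lambda]+A[\lambda]w(x_\lambda)+o(a_j^{1/2})=A(x_\lambda)u[\lambda]+o(a_j^{1/2}).$$
Now sum, using (4). ∎

Suppose matrix functions $G_n$ converge uniformly to a continuous $G$. Because the supports of the wavelets shrink,
$$\sum_\lambda\min(1,a_j/a_J)^2\,\|(G_n-G(x_\lambda))\psi_\lambda\|_2^2=o(N).\tag{5}$$

**Lemma 2.** *Let $\|\Sigma_{P_n}-\Sigma_0\|_\infty\to0$. Form the $\nu_i$ from $(1+o(1))n$ draws from $P_n$, centered at a nonrandom $\bar p$ with $\|\bar p-p_0\|_\infty\to0$. Let $\varphi_n$ converge uniformly to a bounded $\varphi$. Let $\mathcal K(x,y)=\mathcal K(y,x)'$ satisfy*
$$\|\mathcal K\|_\infty\le CN,\qquad \sup_x\int|\mathcal K(x,y)|dy\le C,\qquad \Big\|\mathcal K-\sum_\lambda A_\lambda\psi_\lambda\otimes\psi_\lambda\Big\|_2^2=o(N),$$
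*for symmetric matrices $A_\lambda$ with $|A_\lambda|\le C\min(1,a_j/a_J)$. Then $U=\mathbb U\int\varphi_n'd\nu_1+\frac12\mathbb U\iint d\nu_1'\mathcal K\,d\nu_2$ has variance*
$$\frac{\operatorname{Var}_{P_0}(\varphi(X)'W)}n+\frac1{2n^2}\sum_\lambda\operatorname{tr}\{(A_\lambda\Sigma_0(x_\lambda))^2\}+o(r_n^2),$$
*and $(U-EU)/r_n$ is asymptotically normal.*

*Proof.* Use the Hoeffding decomposition. The linear part of the quadratic term has variance $O(\|p_{P_n}-\bar p\|_\infty^2/n)=o(1/n)$. The degenerate part of $W_1'\mathcal K(X_1,X_2)W_2$ has second moment
$$\|\Sigma_{P_n}^{1/2}\,\mathcal K\,\Sigma_{P_n}^{1/2}\|_{HS}^2+O(1).$$
Replace $\mathcal K$ by its diagonal approximation, and apply (5) on each side in turn. The second moment becomes $\sum\operatorname{tr}\{(A_\lambda\Sigma_0(x_\lambda))^2\}+o(N)$. This proves the variance formula.

For normality we use a martingale argument as in Hall (1984). With $Z=(X,W)$, write
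$$(U-EU)/r_n=\sum_i\Big\{\pi_1(Z_i)+\sum_{l<i}\pi_2(Z_i,Z_l)\Big\},$$
where $\pi_1$ is centered and $\pi_2$ is degenerate. The hypotheses and (4) give
$$\|\pi_1\|_\infty\le Cn^{-1/2},\quad\|\pi_2\|_\infty\to0,\quad\sup_zE\pi_2(z,Z)^2\le Cn^{-2},\quad\|\pi_2\|_{op}\le\sup_zE|\pi_2(z,Z)|=o(1/n).$$
The terms in braces are martingale differences. Their fourth moments sum to $O(n^{-1}+\|\pi_2\|_\infty^2)\to0$.

Let $\pi_3(z,z')=E\,\pi_2(Z,z)\pi_2(Z,z')$. The sum of the conditional variances has variance at most
$$C\big\{n^3\|\pi_2\|_{op}^2E\pi_1^2+n^3E\pi_3(Z,Z)^2+n^4\|\pi_2\|_{op}^2E\pi_2^2\big\}\to0 .$$
The martingale central limit theorem applies. ∎

**Proof of Proposition 1:**

Let $E_n$ be the event that $|\tilde\Sigma[\lambda]-\Sigma_{P_n}[\lambda]|\le a_{J_1}^{1/2}$ for all $j<J_1$. The summands of $\tilde\Sigma[\lambda]$ have bounded variance and are bounded by $C2^{J_1d/2}\le Ca_{J_1}^{-1/2}$. Bernstein's inequality gives
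$$P_n(E_n^c)\le C2^{J_1d}\exp\{-na_{J_1}/(C\log n)\}=o(1/n).$$
By Lemma 1(a), $p=p_{P_n}$ is bounded in $\|\cdot\|_\alpha$. On $E_n$ we therefore have $\tilde\Sigma\to\Sigma_0$ uniformly, and $\Delta=p-\tilde p$ satisfies
$$\|\Delta\|_\alpha\le C,\qquad\|\Delta\|_\infty\le C2^{-\alpha J_1}.$$

*Mean.* Each $\nu_i$ has mean $\Delta(x)dx$. Expand $g(P_n)$ to third order around $\tilde p$. The remainder is $O(2^{-4\alpha J_1})$, which is $o(r_n)$ because $c_1>1/2$.

Put $\bar\Delta=\Pi_{J_2}\Delta$. Truncating the cubic term changes each coordinate by $\int(\Delta-\bar\Delta)'w$, where $w$ is a sum of products of $\tilde F^{(3)}$ with two factors from $\{\Delta,\bar\Delta\}$. The product inequality gives $\|w\|_\alpha\le C2^{-\alpha J_1}$. By Parseval's identity the change is $O(2^{-\alpha J_1-2\alpha J_2})=o(r_n)$.

For $j\ge K$ we have $\Delta[\lambda]=p[\lambda]$, so Lemma 1(a) gives $\tilde Q_\lambda\Delta[\lambda]=\theta_\lambda+o(a_j^{1/2})$ uniformly. Hence $E\hat V_\lambda=\theta_\lambda\theta_\lambda'+o(a_j)$. Lemma 1(b) gives
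$$E\hat g_K=g(P_n)-\tfrac12\sum_{j\ge K}\theta_\lambda'H_\lambda\theta_\lambda+o(r_n).$$
The formula for the mean follows.

*Variance and normality.* Given $r$ of its three arguments, the conditional mean of the cubic kernel is bounded by
$$C\|\Delta\|_\infty^{3-r}\int\prod_{i\le r}(1+|\Pi_{J_2}(x,X_i)|)\,dx.$$
On expanding the product, a term with $l\ge1$ projection kernels is at most $C2^{(l-1)dJ_2}$. It is nonzero with probability at most $C2^{-(l-1)dJ_2}$. So the cubic statistic has variance at most
$$C\sum_{r=1}^3n^{-r}\|\Delta\|_\infty^{6-2r}2^{(r-1)dJ_2}=o(n^{-1})+o(N/n^2)+O(N^{3/2}/n^3)=o(r_n^2).$$

Up to a constant, the rest of $U$ has the form in Lemma 2, with
$$\mathcal K=\Pi_K(c'\tilde F^{(2)})\Pi_K+\sum_{j\ge K}\tilde Q_\lambda'M_\lambda\tilde Q_\lambda\,\psi_\lambda\otimes\psi_\lambda .$$
The first two kernel conditions follow by summing geometric series. The third holds with $A_\lambda=Q_\lambda'M_\lambda Q_\lambda$, by (5). ∎

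**Proof of Theorem 1:**

We use two standard results (Le Cam 1986). First, in a dominated experiment with a compact metric action space and a bounded loss continuous in the action, the minmax risk equals the supremum of the Bayes risks over finitely supported priors. Second, for a finite parameter set and a bounded loss, Bayes risks converge when the experiments converge weakly.

We may argue along a subsequence on which $n^2r_na_J$ converges. Let $\iota=1$ if $\alpha\ge d/4$, and $\iota=0$ otherwise. We compare both minmax risks with that of one finite-dimensional experiment.

*Step 1: the finite-dimensional experiment.* Fix an integer $\ell\ge1$ and put $\vartheta=2^{-(2\alpha+1)\ell}$. Partition $[0,1]^d$ into finitely many dyadic cells. A *group* $G$ is the set of $\lambda$ at one level $J+i$, $|i|\le\ell$, with $x_\lambda$ in one cell. If $\alpha>d/4$, use no groups.

Let $\mathcal Y$ be the set of arrays $y=(y_G)$ with $y_G\in2^{-i(2\alpha+d)}\mathcal C$. It is compact and convex, and it contains zero. Given $y$, put $S_\lambda=a_Jy_G$ for $\lambda\in G$, and $S_\lambda=0$ outside the groups. The limits
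$$\beta(y)=\lim\frac1{2r_n}\sum_\lambda\operatorname{tr}(H_\lambda S_\lambda),\qquad\mathcal I(y)=\lim\frac{n^2}2\sum_\lambda\operatorname{tr}(I_\lambda S_\lambda I_\lambda S_\lambda)$$
exist as Riemann sums. The first is linear, with $|\beta|\le C2^{2\alpha\ell}$ on $\mathcal Y$. The second is a positive definite quadratic form.

Let $\Gamma$ be the limiting covariance of the group averages of $V_\lambda/a_J$. If $\Lambda$ were constant on cells, $\Gamma$ would equal $\mathcal I^{-1}$. By uniform continuity, we can take the cells so small that $\Gamma\le(1+\vartheta)\mathcal I^{-1}$ and $H$ varies by at most $\vartheta$ on each.

The experiment $\mathcal F$ has parameter $(h,y)\in\mathbb R^k\times\mathcal Y$ and independent observations
$$O_0=h+\iota\xi_0,\qquad O\sim N(y,\mathcal I^{-1}).$$
Its losses are $L_i(h+\beta(y),\cdot)$, and the index of the loss is treated as part of the parameter. Let $v$ be the supremum of the Bayes risks over finitely supported priors, with $h$ required to be constant when $\iota=0$.

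Some rule $\delta^{\mathcal F}$ has maximum risk at most $v+C\vartheta$. For $\iota=1$ this follows from the minmax theorem. For $\iota=0$, apply that theorem at each $h\in\vartheta\mathbb Z^k$ and round $O_0$ to this grid.

*Step 2: lower bounds.* The submodel of $\mathcal G_n$ with the above $S_\lambda$ and $\gamma=r_nh+\frac12\sum\operatorname{tr}(H_\lambda S_\lambda)$ gives $\liminf\mathcal R_n^G\ge v$. We prove the same bound for $\mathcal R_n(\epsilon)$, for each fixed $\epsilon$, by representing each point $(h,y)$ of a prior as a mixture.

For a small function $\Delta$ whose first coordinate integrates to zero, to *tilt* $P$ by $\Delta$ means to multiply it by $1+W'\Sigma_P(X)^{-1}\Delta(X)$. This gives a probability law. It adds $\Delta$ to $p_P$ and changes $\Sigma_P$ by $O(\|\Delta\|_\infty)$.

Let $\bar F_p$ be $F_p(\cdot,p_0)$ with $\int F_pp_0$ subtracted from its first column, and put $w=\Sigma_0\bar F_p'\Omega^{-1}$. The first row of $w$ integrates to zero, $\int F_pw$ is the identity, and $\int w'\Sigma_0^{-1}w=\Omega^{-1}$. Let $w_n=\Pi_{J_1}w$. Then $\int w_n=\int w$, $w_n\to w$ uniformly, and $r_n\|w_n\|_\alpha\le Cr_n2^{\alpha J_1}\to0$.

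By the definition of $\mathcal C$, there are independent symmetric vectors
$$\zeta_\lambda\in(1-\epsilon_n)a_j^{1/2}B,\qquad E\zeta_\lambda\zeta_\lambda'=(1-\epsilon_n)^2S_\lambda,$$
where $\epsilon_n\to0$ is chosen below. Put $\Delta^\zeta=\sum Q_\lambda^{-1}\zeta_\lambda\psi_\lambda$, so that $\|\Delta^\zeta\|_\infty=O(r_n^{1/2})$. Let $P_*$ be $P_0$ tilted by $(1-\iota)r_nw_nh$. This law is the same for all points of the prior. Let $P_\zeta$ be $P_*$ tilted by $\Delta=\iota r_nw_nh+\Delta^\zeta$. We check three properties.

*(i) Membership.* Lemma 1(a) gives, uniformly in $\lambda$ and $\zeta$,
$$\theta_\lambda(P_\zeta)=\theta_\lambda(P_0)+\zeta_\lambda+\{O(2^{-\kappa j})+o(1)\}a_j^{1/2}.$$
Within the groups this lies in $a_j^{1/2}B$ if $\epsilon_n\to0$ slowly enough, because $\rho_j\to0$. At other sufficiently high levels it does so because $\sup\rho_j<1$. At the finitely many remaining levels, $\theta_\lambda(P_\zeta)\to\theta_\lambda(P_0)$. Thus $P_\zeta\in\mathcal P(\epsilon)$ for large $n$.

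*(ii) The contrast.* By Bessel's inequality, $\int F_p\Delta^\zeta$ has mean zero and variance $O(a_J)=o(1/n)$. The sum $\sum\zeta_\lambda'H_\lambda\zeta_\lambda$ has variance $O(Na_J^2)=o(r_n^2)$. A Taylor expansion and Lemma 1(b) now give $g(P_\zeta)/r_n\to h+\beta(y)$ in probability.

*(iii) The likelihood ratio.* We use a second-moment argument of the kind in Janson (1995). Let $\mathcal L$ be the density of the mixture $E_\zeta P_\zeta^n$ with respect to $P_*^n$, and put $\tau^2=\iota h'\Omega^{-1}h+\mathcal I(y)$. With $\check\Delta$ an independent copy of $\Delta$,
$$E_*\mathcal L^2=E\Big(1+\int\Delta'\Sigma_*^{-1}\check\Delta\Big)^n\le E\exp\Big(n\int\Delta'\Sigma_*^{-1}\check\Delta\Big).$$
The exponent equals $\iota h'\Omega^{-1}h+o(1)+A_1+A_2+A_3$, with terms as follows. Here $x$ is any fixed real number.

- $A_1=n\sum\zeta_\lambda'I_\lambda\check\zeta_\lambda$. Its summands are independent, centered and uniformly $O(na_J)=o(1)$. Its variance tends to $2\mathcal I(y)$. Hence $Ee^{xA_1}\to e^{x^2\mathcal I(y)}$.
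- $A_2$ is $\sqrt n$ times a linear form in $(\zeta,\check\zeta)$, whose coefficients have bounded sum of squares by Bessel's inequality. Hence $Ee^{xA_2}\le e^{Cx^2na_J}\to1$.
- $A_3=n\zeta'\mathcal E\check\zeta$, where $\|\mathcal E\|_{HS}^2=o(N)$ by (5). Two applications of the bound $Ee^{u'\zeta}\le e^{Ca_J|u|^2}$ give $Ee^{xA_3}\le\prod_i(1-Cx^2n^2a_J^2\mathsf s_i^2)^{-1/2}$, where the $\mathsf s_i$ are the singular values of $\mathcal E$. This tends to 1 because $n^2a_J^2N=O(1)$.

Hölder's inequality gives $\limsup E_*\mathcal L^2\le e^{\tau^2}$.

Now form $\nu_i$ and $\hat V_\lambda$ from the whole sample, with $p_{P_*}$ and $Q$ in place of $\tilde p$ and $\tilde Q$. Put
$$U=\iota\sqrt n\,h'\Omega^{-1}\mathbb U\!\int F_p\,d\nu_1+\frac{n^2}2\sum_\lambda\operatorname{tr}(I_\lambda S_\lambda I_\lambda\hat V_\lambda).$$
Lemma 2 applies to $r_nU$. It shows that $U-EU$ converges in law to $N(0,\tau^2)$, both under $P_*$ and along any sequence $P_\zeta$. Under $P_*$ the mean is zero. Under $P_\zeta$ it is
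$$\iota\sqrt n\,h'\Omega^{-1}\!\int F_p\Delta+\frac{n^2}2\sum_\lambda\zeta_\lambda'I_\lambda S_\lambda I_\lambda\zeta_\lambda ,$$
which tends to $\tau^2$ in probability by the variance bounds in (ii). So $U$ converges to $N(\tau^2,\tau^2)$ under the mixture.

Let $\Psi_M(u)=\min(e^{u-\tau^2/2},M)$ and $\xi\sim N(0,\tau^2)$. Expanding the square and using the three limits just obtained,
$$\limsup E_*\{\mathcal L-\Psi_M(U)\}^2\le E\{e^{\xi-\tau^2/2}-\Psi_M(\xi)\}^2 .$$
The right side vanishes as $M\to\infty$. Hence $\mathcal L=e^{U-\tau^2/2}+o_{P_*}(1)$.

The statistic $U$ is linear in $(h,y)$, so Lemma 2 also gives joint convergence over the points of the prior. The mixture experiments therefore converge weakly to $\mathcal F$ on these points. Together with (i) and (ii), this gives $\liminf\mathcal R_n(\epsilon)\ge v$.

*Step 3: upper bounds.* Let $O_0'=\hat g_{J-\ell}/r_n$, and let $O'$ be the array of group averages of $\hat V_\lambda/a_J$. In $\mathcal G_n$, use the Gaussian counterparts of these statistics.

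Take any sequence of parameters in $\mathcal G_n$, or any $P_n\to P_0$ with $\gamma=g(P_n)$ and $S_\lambda=\theta_\lambda\theta_\lambda'$. The group averages of $S_\lambda/a_J$ lie in $\mathcal Y$. Along a further subsequence they converge to some $\bar y$, and Proposition 1 with the Cramér–Wold device gives
$$(O_0'-\gamma/r_n,\ O')\ \rightsquigarrow\ (-\beta(\bar y)+\Xi+\iota\xi_0,\ \bar y+\xi).$$
Here $\Xi$, $\xi_0$ and $\xi\sim N(0,\Gamma)$ are independent.

The vector $\Xi$ collects the noise from levels below $J-\ell$, the bias from levels above $J+\ell$, and the variation of $H$ within cells. Thus, with $C$ independent of $\ell$,
$$E|\Xi|\le C(2^{-\ell d/2}+2^{-2\alpha\ell}+\vartheta2^{2\alpha\ell}).$$

Draw independent $\xi'\sim N(0,\mathrm{Id}_k)$ and $\xi''\sim N(0,\mathcal I^{-1}-(1-\vartheta)^2\Gamma)$, and apply $\delta^{\mathcal F}$ to
$$\big(O_0'+\vartheta\xi',\ (1-\vartheta)O'+\xi''\big).$$
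The added noise is nondegenerate. The expected loss given $(O_0',O')$ is therefore bounded and Lipschitz, uniformly in $\gamma$, and we may substitute the limit law.

Given $\Xi$ and $\xi'$, the input then has exactly the law of $\mathcal F$ at
$$y=(1-\vartheta)\bar y\in\mathcal Y,\qquad h=\gamma/r_n-\beta(\bar y)+\Xi+\vartheta\xi'.$$
Moreover, $h+\beta(y)-\gamma/r_n=\Xi+\vartheta\xi'-\vartheta\beta(\bar y)$. By the Lipschitz condition, the limiting risk is at most
$$v+C(2^{-\ell d/2}+2^{-2\alpha\ell}+2^{-\ell}).$$
Asymptotically, both minmax risks lie between $v$ and this number. Let $\ell\to\infty$. ∎

**Proof of Proposition 2:**

(a) Fix $t$. The projection inequality says that
$$\operatorname{tr}\{(H_\lambda-M_\lambda)(D-D_\lambda)\}\le0\qquad\text{for all }D\in a_j\mathcal D.$$
So the range whose midpoint is $c_\lambda$ has half-length $\frac12\operatorname{tr}\{(H_\lambda-M_\lambda)D_\lambda\}\ge0$. Summing, the maximum absolute bias of $\hat\gamma^G$ is
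$$\omega-\sigma u/\sqrt n-(z^2-u^2)/t=\omega-z^2/t=b.$$
Its variance is $\sigma^2/n+(z^2-u^2)/t^2=s^2$. The projection inequality and the Cauchy–Schwarz inequality also give
$$\omega_n(z')\le b+sz'\qquad\text{for all }z'\ge0.\tag{6}$$
In particular, $\omega_n(z)=\omega$.

All these quantities are continuous in $t$. As $t\to0$, we have $\omega\to0$ and $z\to0$, while $s\ge\sigma/\sqrt n$. As $t\to\infty$, we have $\omega/s\ge z\to\infty$. Hence (2) has a smallest root.

The risk of $1(\hat\gamma^G>0)$ is at most $|\gamma|^m\Phi(-(|\gamma|-b)/s)$. This function of $|\gamma|$ is log-concave, and by (2) it is stationary at $\omega$. The maximum risk is thus at most $\omega^m\Phi(-z)\le R^*_{m,n}$.

Conversely, let $(u,D)$ attain $\omega_n(z')$. Choose $S_\lambda^\pm\in a_j\mathcal C$ with $S_\lambda^+-S_\lambda^-=2D_\lambda$, and take $\gamma^\pm=\pm\omega_n(z')$. These two Gaussian laws are at Mahalanobis distance at most $2z'$. By the Neyman–Pearson lemma, every rule errs with probability at least $\Phi(-z')$ under one of them. So every rule has maximum risk at least $R^*_{m,n}$.

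(b) Split the sum at level $J+i$, $i\ge0$. Every point feasible in (1) at radius $z'$ satisfies
$$\sum_\lambda|D_\lambda|\le C\big(2^{id/2}z'\sqrt N/n+2^{-2\alpha i}Na_J\big).\tag{7}$$
Hence $\omega_n(z')\le Cr_n(2^{id/2}z'+2^{-2\alpha i})$.

Also $\omega_n(1)\ge r_n/C$. For $\alpha\ge d/4$, take $u=1$. For $\alpha<d/4$, take $D_\lambda=xa_JH_\lambda$ at level $J$, with $x>0$ small and fixed, and use that $|H|$ is bounded away from zero on some cube.

At the root, $z\le\omega/s\le m\sqrt{\pi/2}<3$, so $\omega\le Cr_n$. Since $\omega^m\Phi(-z)\ge\omega_n(1)^m\Phi(-1)$, we get $\omega\asymp r_n$. Taking $i$ large in the upper bound shows $z\asymp1$. Then (2) gives $s\asymp r_n$, so $tn^{-2}\asymp a_J$.

The projection satisfies $|D_\lambda|\le C\min(a_J,a_j)$, which bounds $M_\lambda$. Finally, $\mathcal D$ contains a neighborhood of zero, so the projection is inactive when $a_j/a_J$ is large. ∎

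**Proof of Theorem 2:**

For the lower bound, apply Theorem 1 to the loss equal to $\min(|\gamma|/r_n,M)^m$ for the wrong action and zero otherwise. For $M$ large, the two-point argument in Proposition 2 shows that its Gaussian minmax risk is at least $R^*_{m,n}/r_n^m\asymp1$.

For the upper bound, let $P_n\to P_0$. The complement of $E_n$ contributes $o(1/n)=o(r_n^m)$ to the risk. Condition on pilot samples in $E_n$. Then $\tilde H$, $\tilde\Lambda$ and $\tilde\sigma$ converge uniformly, so the proof of Proposition 2 applies to them with uniform constants. In particular, $\tilde K=J+O(1)$.

By Proposition 1, $\hat\gamma=\hat\gamma_{m,n}$ has absolute bias at most $\tilde b+o(r_n)$, has standard deviation $\tilde s+o(r_n)$, and is asymptotically normal. Write $g=g(P_n)$ and consider two cases along subsequences.

If $|g|/r_n$ is bounded, the risk is at most
$$|g|^m\Phi(-(|g|-\tilde b)/\tilde s)+o(r_n^m)\le\tilde\omega^m\Phi(-\tilde z)+o(r_n^m).$$

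If $|g|/r_n\to\infty$, then $m\le2$ implies that the risk divided by $r_n^m$ is eventually at most
$$E\big[(\hat\gamma-g)^2r_n^{-2};\ |\hat\gamma-g|\ge|g|\big].$$
This tends to zero, because weak convergence together with convergence of second moments gives uniform integrability.

After multiplication by $1-o(1)$, the point $(\tilde u,\tilde D)$ is feasible in (1) at radius $\tilde z$. By (7), its objective value there is $\tilde\omega+o(r_n)$. Hence $\tilde\omega^m\Phi(-\tilde z)\le R^*_{m,n}+o(r_n^m)$, which proves (3).

Statement 1 follows from (4) and (7), which give $\omega_n(z)=\sigma z/\sqrt n+o(n^{-1/2})$ uniformly for $z\le3$. The orders in statements 2 and 3 follow from Proposition 2(b).

For the strict inequality, let $z$ maximize $z\Phi(-z)$. Take $D_\lambda=xa_JH_\lambda$ at level $J$ and $u=(z^2-Cx^2)^{1/2}$. Then $\sqrt n\,\omega_n(z)\ge\sigma z+x/C-O(x^2)$, which exceeds $\sigma z$ for a small fixed $x>0$. ∎

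**Proof of Theorem 3:**

If $\alpha>d/4$, then (4) and Proposition 2(b) give $\tilde b=o(n^{-1/2})$ and $\tilde s\sim\sigma/\sqrt n$. The preceding proof then shows that $1(\hat\gamma_{1,n}>0)$ satisfies (3) for every $m\in[1,2]$.

Now let $\alpha\le d/4$, and suppose that statement 2 holds. Primes mark quantities belonging to $m'$.

*Step 1: nested rules in $\mathcal G_n$.* Pass to a subsequence on which the order of $c_n$ and $c_n'$ is fixed, and on which $R^*_{m,n}/r_n^m$ and $R^*_{m',n}/r_n^{m'}$ converge. The pair of decisions then takes values in a fixed set of three actions.

Apply Theorem 1 to this action set and the two truncated losses, each divided by its limiting minmax value. We obtain rules $\delta,\delta'$ in $\mathcal G_n$ that are pointwise ordered. Each has maximum truncated risk at most $1+o(1)$ times the corresponding minmax value.

*Step 2: contiguous least favorable pairs.* The least favorable pair for $m$ has $\gamma^\pm=\pm\omega$ and $S_\lambda^\pm=\bar S_\lambda\pm D_\lambda$, for any center $\bar S$ that makes both points feasible. The same holds for $m'$.

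Let $C_0$ be an interior point of $\mathcal C$. Since $|D_\lambda|,|D'_\lambda|\le Ca_J$, we may take $\bar S_\lambda=\bar S'_\lambda=a_jC_0$ for $j\le J-\ell_1$, with $\ell_1$ fixed. The means of $V_0$ at the two centers then differ by $O(r_n)$.

At one level $K=J-\ell$ with $\ell>\ell_1$, replace $\bar S'_\lambda$ by $a_K(C_0+xH_\lambda)$. This shifts the mean of $V_0$ by $x$ times a quantity of order $2^{2\alpha\ell}r_n$. For $\ell$ large and fixed, a small $x$ makes the two means equal and preserves feasibility.

The squared Mahalanobis distance between the centers is then at most $Cn^2\sum_{j\ge K}2^{jd}a_j^2=O(1)$. So the four laws and the two centers are mutually contiguous.

By Step 1, the errors of $\delta$ at its pair sum to at most $2\Phi(-z)+o(1)$. Let $\delta^*$ be the likelihood ratio rule for that pair. The excess over $2\Phi(-z)$ equals $\int|\delta-\delta^*|\,|dP^+-dP^-|$. Since $z\asymp1$, it follows that $\delta-\delta^*\to0$ in probability. Likewise $\delta'-\delta'^*\to0$. By contiguity, both statements hold under the first center.

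Under that law, $\delta^*$ and $\delta'^*$ are indicators of Gaussian half-spaces with bounded offsets. Their unit normals, in the norm of (1), are $(u,D)/z$ and $(u',D')/z'$. Such half-spaces can be asymptotically nested only if their unit normals differ by $o(1)$.

*Step 3: the normals differ.* Suppose they differ by $o(1)$. At any level $J+i$ with $i$ fixed, a number of order $N$ of the indices have $|H_\lambda|$ above a fixed positive constant. Since $n^2Na_J^2\asymp1$, one of them satisfies
$$|D_\lambda/z-D_\lambda'/z'|=o(a_J).$$

For $i$ sufficiently negative, neither projection is active. This gives $t/z\sim t'/z'$, that is, $s\sim s'$.

For $i$ sufficiently positive, both $D_\lambda$ and $D'_\lambda$ lie on the boundary of $a_j\mathcal D$. Applying the norm whose unit ball is $\mathcal D$ gives $z\sim z'$.

Inequality (6), applied to each solution, now gives $\omega\sim\omega'$. Equation (2) then forces $m=m'$, a contradiction. ∎

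## References

Bickel, P. J., and Y. Ritov (1988): "Estimating Integrated Squared Density Derivatives: Sharp Best Order of Convergence Estimates," *Sankhyā A*, 50.

Birgé, L., and P. Massart (1995): "Estimation of Integral Functionals of a Density," *Annals of Statistics*, 23.

Bony, J.-M. (1981): "Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires," *Annales Scientifiques de l'École Normale Supérieure*, 14.

Cohen, A., I. Daubechies, and P. Vial (1993): "Wavelets on the Interval and Fast Wavelet Transforms," *Applied and Computational Harmonic Analysis*, 1.

Donoho, D. L. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22.

Donoho, D. L., and M. Nussbaum (1990): "Minimax Quadratic Estimation of a Quadratic Functional," *Journal of Complexity*, 6.

Ermakov, M. S. (1990): "Minimax Detection of a Signal in a Gaussian White Noise," *Theory of Probability and Its Applications*, 35.

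Giné, E., and R. Nickl (2016): *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Hall, P. (1984): "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators," *Journal of Multivariate Analysis*, 14.

Hirano, K., and J. R. Porter (2009): "Asymptotics for Statistical Treatment Rules," *Econometrica*, 77, and its preliminary working-paper version.

Janson, S. (1995): "Random Regular Graphs: Asymptotic Distributions and Contiguity," *Combinatorics, Probability and Computing*, 4.

Kerkyacharian, G., and D. Picard (1996): "Estimating Nonquadratic Functionals of a Density Using Haar Wavelets," *Annals of Statistics*, 24.

Laurent, B. (1996): "Efficient Estimation of Integral Functionals of a Density," *Annals of Statistics*, 24.

Le Cam, L. (1986): *Asymptotic Methods in Statistical Decision Theory*. Springer.

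Liu, L., R. Mukherjee, W. K. Newey, and J. M. Robins (2017): "Semiparametric Efficient Empirical Higher Order Influence Function Estimators," arXiv:1705.07577.

Manski, C. F. (2004): "Statistical Treatment Rules for Heterogeneous Populations," *Econometrica*, 72.

Montiel Olea, J. L., C. Qiu, and J. Stoye (2026): "Local Asymptotics for Treatment Choice with Partial Identification," arXiv:2608.09027.

Ritov, Y., and P. J. Bickel (1990): "Achieving Information Bounds in Non and Semiparametric Models," *Annals of Statistics*, 18.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric Minimax Rates," *Electronic Journal of Statistics*, 3.

Robins, J., L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart (2017): "Higher Order Estimating Equations for High-Dimensional Models," arXiv:1512.02174; published version in *Annals of Statistics*, 45.

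Runst, T., and W. Sickel (1996): *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter.

van der Vaart, A. (2014): "Higher Order Tangent Spaces and Influence Functions," *Statistical Science*, 29.

Yata, K. (2021): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
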